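# Cascading Bandits with Large Catalogs: The Optimal Bayesian Regret and the Price of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking web pages, probing wireless channels and ordering backup servers all involve trying $K$ out of $V$ options until one works. We determine the optimal Bayesian regret of this cascading bandit problem when the catalog is large. For $V=\infty$, we give an integral test that decides whether the regret is bounded in the horizon $T$, and the exact leading term when it is not. Both hold for every $K$ and every i.i.d. prior that has $1$ in its support but no atom there. Under the uniform prior, the optimal regret is asymptotically $\sqrt{2T}$ for $K=1$ and $\frac12\log T$ for $K=2$, and it is bounded for $K\ge3$. For this prior and $K\geq 2$, we also find the order of the optimal regret for all finite $V$ and $T$. When $K\ge3$, it is $1+\log^2T/V^{K-1}$. Finally, we show that Combinatorial Thompson Sampling (CTS) has regret $\Omega(\min\{V,T\})$ even with the correct prior and an exact oracle, and that subsampling the catalog does not close the gap.

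## I. Introduction

How many visitors must a search engine disappoint while it learns which pages of a huge catalog attract them? How many requests must a client drop while it learns which servers belong on its failover list? In both cases, a short list is tried in order, and a round is lost only if every entry fails. This is the disjunctive cascading bandit problem [2].

Hüyük and Tekin [1] take this problem as their first application of combinatorial bandits with probabilistically triggered arms. Under a uniform prior, they bound the Bayesian regret of CTS by $O(V\sqrt{T\log T}+V^2)$. Their first experiment draws $V=100$ attraction probabilities per user from this prior and uses lists of length $K=5$. We ask whether the cost of learning in this setting has to grow with $V$ and $T$ at all.

For $K=1$ it does, since an unlimited catalog forces a regret of about $\sqrt{2T}$ [8], [9]. Longer lists allow a feedback loop. After $n$ pages have been tried, the best ones fail with probability about $1/n$. A new page can be tested in the first position, with $K-1$ good pages behind it as *guards*. One failure usually suffices to dismiss it, and that failure loses the round with probability about $n^{1-K}$. Each discovery therefore makes later exploration cheaper, and the total cost should behave like $\sum_n n^{1-K}$.

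We prove three results.

1. For an infinite catalog and a general prior, the optimal regret is given to first order by an explicit formula (Theorem 1). Under the uniform prior with $K=5$, a simple rule loses at most $5/6$ of a click in expectation over an infinite horizon.
2. For a finite catalog and the uniform prior, we give upper and lower bounds that match for all $V$ and $T$, up to factors depending only on $K$ (Theorem 2).
3. For $K\ge3$, CTS is worse than optimal by a factor of order at least $V$, over an exponentially long range of horizons (Theorem 3).

Section II reviews earlier work, and Section III sets up the problem. Section IV gives the algorithm and the theorems, which are proved in Sections V–VII. Section VIII concludes.

## II. Related Work

Cascading bandits were introduced in [2], whose experiments showed that listing less attractive pages first can help. For a fixed instance and $T\to\infty$, exploring in the first position is shown to be optimal in [3]. We borrow this placement. The minimax regret is $\tilde\Theta(\sqrt{VT})$ [4]. Thompson sampling for cascades is analyzed in [1] and [5], and prior-dependent bounds that grow like $\sqrt T$ are given in [6] and [7].

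The case $K=1$, $V=\infty$ is the infinite-armed Bernoulli bandit of Berry et al. [8]. For priors with a power-law tail, its exact asymptotics are due to Bonald and Proutière [9], and Chan and Hu [10] treat more general rewards. Three ideas that we use come from these works: discarding an arm at its first failure, retesting the survivors, and comparing with an idealized learner to whom arm means are revealed. For $K=1$, our formula reduces to theirs and removes the power-law assumption.

Thompson sampling is known to over-explore when arms are plentiful [11], [12], and subsampling is the usual remedy [11]. Simulations in [13, App. G.2] show that a greedy policy does well in cascades with many pages, increasingly so as $K$ grows. We know of no earlier theory for that regime. In [14], two or three probes per round yield regret $O(V^2\log T)$ or $O(V^2)$. There the benchmark is the best single arm, and the bounds grow with the catalog. The $\log^2T$ term in Theorem 2 has the same origin as Lai's bound [15], and our contribution there is its dependence on $V$. Table I summarizes the comparison.

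**Table I. Closest results. Bayesian bounds are for the uniform prior and fixed $K$.**

| Publ. | Setting | Quantity | Bound |
|---|---|---|---|
| [1] | finite $V$ | Bayesian, CTS | $O(V\sqrt{T\log T}+V^2)$ |
| [4] | finite $V$ | minimax | $\tilde\Theta(\sqrt{VT})$ |
| [8]–[10] | $V=\infty$, $K=1$ | Bayesian, optimal | $\sim\sqrt{2T}$ |
| **Ours** | $V=\infty$, $K=2$ | Bayesian, optimal | $\sim\frac12\log T$ |
| | $V=\infty$, $K\ge3$ | Bayesian, optimal | $\Theta(1)$ |
| | finite $V$, $K\ge3$ | Bayesian, optimal | $\Theta(1+\log^2T/V^{K-1})$ |
| | finite $V$ | Bayesian, CTS | $\Omega(\min\{V,T\})$ |

## III. Problem Formulation

### A. Base Arms and Triggering

The base arms are $V$ pages, where $K<V\le\infty$. In round $t$, the learner selects an ordered list $S(t)$ of $K$ distinct pages. The pages are examined in order. An examined page $i$ yields a *miss* with probability $q_i$ and a *click* otherwise, independently of all other outcomes given the $q_i$. Examination stops at the first click, and the learner observes the outcomes of the examined pages.

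The reward is $1$ if there is a click. Otherwise the round is *lost*, which happens with probability
$$\ell(S)=\prod_{i\in S}q_i .$$
We consider one user. With several independent users, as in [1], the regrets add.

### B. Prior

The $q_i$ are i.i.d. with distribution function $F$, and $q$ denotes a generic draw.

**Assumption 1.** $F(0)=0$, and $F(x)>0$ for all $x>0$.

Thus there are arbitrarily good pages but no perfect ones. Every Beta prior qualifies. For a distribution function $G$ on $[0,1]$, let
$$Q_G(u)=\inf\{x:G(x)\ge u\},\qquad h_G(u)=\frac1u\int_0^uQ_G(v)\,dv .$$
We write $h=h_F$. This is the mean miss probability of the best fraction $u$ of the catalog.

### C. Regret

Let $\ell^*=\inf_S\ell(S)$. The Bayesian regret of a policy is
$$\mathrm{BayReg}(T)=\mathbb E\sum_{t=1}^T\big(\ell(S(t))-\ell^*\big),$$
and $R^*(V,T)$ is its infimum over all policies. When $V=\infty$, we have $\ell^*=0$ almost surely, so the regret is the expected number of lost rounds. Since a policy lists at most $KT$ pages, $R^*(V,T)\to R^*(\infty,T)$ as $V\to\infty$.

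## IV. Guarded Search

A *test* is an almost surely finite stopping rule applied to the outcomes of one page. Its *score* $y$ is the conditional mean of $q$ given a summary of those outcomes. Let $G$ be the distribution function of $y$, and let $\kappa$ be the expected number of misses during the test. Splitting the atoms of $G$ at random gives a *rank* $U$ that is uniform on $(0,1)$ and satisfies $y=Q_G(U)$.

**Algorithm 1: Guarded Search (GS), with a given test and level $u\in[0,1]$**

1. Test each of the pages $1,\dots,K$ in the first position, with the other $K-1$ behind it.
2. While fewer than $K$ tested pages have rank at most $u$, test a new page in the first position. Put behind it the $K-1$ tested pages of smallest rank.
3. List the $K$ pages of smallest rank in all remaining rounds.

Outcomes outside the first position are ignored.

### A. Optimal Regret for an Infinite Catalog

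Define
$$\psi_T(u)=T\,h(u)^K+K\int_u^1\frac{h(v)^{K-1}}{v^2}\,dv,\qquad \Psi(T)=\inf_{0<u\le1}\psi_T(u).$$

**Theorem 1.** *Under Assumption 1, for every $K\ge1$ and $\varepsilon\in(0,1)$ there is a constant $C=C(F,K,\varepsilon)$ such that, for all $T$,*
$$(1-\varepsilon)\Psi(T)-C\le R^*(\infty,T)\le(1+\varepsilon)\Psi(T)+C .$$
*GS achieves the upper bound. In particular, $R^*(\infty,T)$ is bounded in $T$ if and only if*
$$\int_0^1\frac{h(v)^{K-1}}{v^2}\,dv<\infty, \tag{1}$$
*and otherwise $R^*(\infty,T)/\Psi(T)\to1$.*

**Corollary 1.** *Suppose that $F(x)\sim cx^\beta$ as $x\downarrow0$, where $c,\beta>0$, and let $\eta=\beta/(\beta+1)$. The optimal regret is bounded if $K>\beta+1$. Otherwise,*
$$R^*(\infty,T)\sim\begin{cases}\dfrac{(\beta+1)\eta^K}{\beta+1-K}\Big(\dfrac{\beta+1}{c}\Big)^{\frac K{\beta+1}}\,T^{1-\frac K{\beta+1}}&\text{if }K<\beta+1,\\[3mm]\dfrac{\beta\eta^\beta}{c}\log T&\text{if }K=\beta+1.\end{cases}$$

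Each extra position lowers the exponent by $1/(\beta+1)$. The uniform prior has $c=\beta=1$, which gives $\sqrt{2T}$, $\frac12\log T$ and $O(1)$.

The test that attains the exact constant depends on $F$. For bounded regret under the uniform prior, the *one-miss test* suffices. It observes a page until its first miss, so the guards are the pages with the longest runs of clicks.

**Corollary 2.** *Under the uniform prior with $V=\infty$ and $K\ge3$, GS with the one-miss test and $u=0$ satisfies*
$$\sup_T\,\mathrm{BayReg}(T)\le2^{2-K}\,\frac{K(K-1)}{K-2}.$$

The effect is specific to the disjunctive form. In the conjunctive form, which [1] uses for routing, lost rounds correspond one-to-one to observed misses. The first $T$ observations then form a policy for $K=1$. So under the uniform prior with $V=\infty$, the conjunctive regret is at least $(1-o(1))\sqrt{2T}$ for every $K$.

### B. Optimal Regret for a Finite Catalog

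**Theorem 2.** *Under the uniform prior, for all finite $V>K$ and all $T\ge2$,*
$$R^*(V,T)\asymp\begin{cases}\log\min\{V,T\}+\dfrac{\log T}{\log V}+\dfrac{\log^2T}{V}&\text{if }K=2,\\[3mm]1+\dfrac{\log^2T}{V^{K-1}}&\text{if }K\ge3,\end{cases}$$
*where the implied constants depend only on $K$.*

For $K\ge3$, the order of the optimal regret therefore does not increase with the number of base arms. It remains constant up to $T=\exp(V^{(K-1)/2})$.

### C. Bayesian Regret of CTS

CTS [1] samples each attraction probability from its Beta posterior and passes the samples to an exact oracle. Here the oracle returns the $K$ pages with the largest samples, in an order of its choice.

**Theorem 3.** *Under the uniform prior with $16K\le V<\infty$, CTS with any exact oracle has*
$$\mathrm{BayReg}(T)\ge2^{-K-2}\min\{T,\,V/(2K^2)\}.$$
*If $V=\infty$ and CTS is run on a finite set of pages fixed in advance, whose size may depend on $T$, then $\mathrm{BayReg}(T)\ge c_KT^{1/(K+1)}$ for some $c_K>0$.*

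For $K\ge3$ and $V\le T\le\exp(V^{(K-1)/2})$, CTS thus pays $\Omega(V)$ where $O(1)$ is possible. For $K=1$, the subsampling bound has the optimal order $\sqrt T$. For every $K\ge2$, it exceeds the optimum by a polynomial factor.

## V. Proof of Theorem 1

We compare the bandit with a search problem in which one miss buys the exact value of one $q_i$. For the upper bound, we build a test that nearly attains this price. For the lower bound, we show that no policy obtains a better price, even by interleaving or abandoning tests.

### A. Preliminaries

An *estimate from $f$ misses* is $\hat q=f/Z$, where $Z$ is the number of fresh observations of a page needed to see $f$ misses. Let $s_k=\mathbb E(1-q)^k$. By Assumption 1, $s_k$ decreases strictly to $0$.

A *state* is a vector $x=(x_1\le\dots\le x_K)\in[0,1]^K$. Put $a(x)=x_1\cdots x_{K-1}$ and $\ell(x)=a(x)x_K$, with empty products equal to $1$. Let $x\oplus y$ consist of the $K$ smallest of $x_1,\dots,x_K,y$.

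### B. Facts and Lemmas

**Fact 1** ([16, Thms. 2.1 and 3.1]). *Let $I(\lambda)=\lambda-1-\log\lambda$. Given $q$, we have $\mathbb P(Z\ge\lambda f/q)\le e^{-fI(\lambda)}$ for $\lambda\ge1$, and $\mathbb P(Z\le\lambda f/q)\le e^{-fI(\lambda)}$ for $0<\lambda\le1$.*

Since $I(e^{\pm w})\ge w^2/3$ for $0<w\le1$, for such $w$ we get
$$\mathbb P\big(|\log(\hat q/q)|>w\mid q\big)\le2e^{-fw^2/3}. \tag{2}$$

**Lemma 1.** *Let $U_1,U_2,\dots$ be i.i.d. uniform, and let $y_n=Q_G(U_n)$. For $n\ge K$, let $A_n$ and $B_n$ be the products of the $K-1$ and the $K$ smallest of $y_1,\dots,y_n$. Let $N_u$ be the first $n$ at which $K$ of $U_1,\dots,U_n$ are at most $u$, with $N_0=\infty$. Then*
$$\mathbb E\sum_{K\le n<N_u}A_n=K\int_u^1\frac{h_G(v)^{K-1}}{v^2}\,dv,$$
*and $\mathbb EB_{N_u}=h_G(u)^K$ for $u>0$.*

*Proof.* The $K$th smallest of $U_1,\dots,U_n$ has density $K\binom nKv^{K-1}(1-v)^{n-K}$. The sum of these densities over $n\ge K$ is $K/v^2$. Given the value $v$, the $K-1$ smaller variables are i.i.d. uniform on $(0,v)$, so $A_n$ has mean $h_G(v)^{K-1}$. Moreover, $n<N_u$ exactly when $v>u$. This gives the first identity. The second holds because the first $K$ variables below $u$ are i.i.d. uniform on $(0,u)$. ∎

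**Lemma 2.** *For $V=\infty$, GS satisfies*
$$\mathrm{BayReg}(T)\le\kappa K\Big((\mathbb Eq)^{K-1}+\int_u^1\frac{h_G(v)^{K-1}}{v^2}\,dv\Big)+T\,h_G(u)^K,$$
*where the last term is omitted if $u=0$.*

*Proof.* Count all lost rounds of steps 1 and 2, including any after round $T$. A miss of the tested page loses the round with probability equal to the product of the guards' miss probabilities. The test of a page is independent of all other pages. Hence step 1 costs $\kappa K(\mathbb Eq)^{K-1}$.

Given the ranks, the $q_i$ of the tested pages are independent with means $y_i$. So testing page $n+1$ costs $\kappa\,\mathbb E[A_n;\,n<N_u]$, and step 3 costs at most $T\,\mathbb EB_{N_u}$. Apply Lemma 1. ∎

**Lemma 3.** *For every $\sigma\in(1,2]$, there are a test with $\kappa\le\sigma$ and a number $v_1>0$ such that $h_G(v/\sigma^2)\le\sigma^5h(v)$ for $0<v\le v_1$.*

*Proof.* The test has integer parameters $n$ and $f$, and three parts.

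- (a) Observe the page until a miss or $n$ clicks. Reject it on a miss.
- (b) Take an estimate $\hat q$ from $f$ misses, and set $z=\sigma^2\hat q$.
- (c) In stage $j=1,2,\dots$, take an estimate from $jf$ misses. Reject if it exceeds $z$. Otherwise, accept if $\mathbb E_z[q\mid E_j]\le\sigma^2z$, and continue if not.

Here $\mathbb E_z$ and $\mathbb P_z$ condition on passing (a) and on the value $z$, and $E_j$ is the event that the first $j$ estimates of (c) are at most $z$. All estimates are defined on the page's infinite outcome sequence. The summary consists of the verdict and, on acceptance, $z$. The stage at which acceptance can occur is determined by $z$, so an accepted page has score at most $\sigma^2z$.

*Cost.* Let $\pi_j=\mathbb P_z(E_j)$ and $e_j=e^{-(jf-1)I(\sigma)}$. If $q=\lambda z$ with $\lambda\ge\sigma$, Fact 1 gives
$$q\,\mathbb P_z(E_j\mid q)\le z\lambda e^{-jfI(\lambda)}\le2ze_j,$$
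because $\lambda e^{-I(\lambda)}=\lambda^2e^{1-\lambda}\le2$. Therefore $\mathbb E_z[q;E_j]\le\sigma z\pi_j+2ze_j$.

Stage $j+1$ can be run only if $\mathbb E_z[q;E_j]>\sigma^2z\pi_j$, which forces $\pi_j\le2e_j/(\sigma-1)$. So it is run with $\mathbb P_z$-probability at most $2e_j/(\sigma-1)$. The test is thus almost surely finite, and
$$\kappa\le1+s_n\Big(2f+\frac{2f}{\sigma-1}\sum_{j\ge1}(j+1)e_j\Big). \tag{3}$$

*Accuracy.* By (2), we can fix $f$ so that, for every $q$, all estimates in (b) and (c) lie in $[q/\sigma,\sigma q]$ with probability at least $1/\sigma$. On this event $\sigma q\le z\le\sigma^3q$. A page that passed (a) is then never rejected, and its score is at most $\sigma^5q$.

Next fix $n$ so that (3) is at most $\sigma$. Choose $\xi>0$ with $(1-\xi)^n\ge1/\sigma$. Then $G(\sigma^5x)\ge F(x)/\sigma^2$ for $x\le\xi$. Taking $x=Q_F(v)$ gives $Q_G(v/\sigma^2)\le\sigma^5Q_F(v)$ for $v\le v_1:=F(\xi)$. Averaging over $v$ finishes the proof. ∎

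We now define the search problem. From a state $x^{(0)}=x$, let $x^{(n)}=x^{(n-1)}\oplus q_n$ with i.i.d. $q_n\sim F$. Put
$$J(x)=\inf_N\ \mathbb E\Big[\sum_{n<N}a(x^{(n)})+T\ell(x^{(N)})\Big],$$
where $N\ge0$ ranges over integrable stopping times of the draws. As in classical search theory [17], a reservation value solves this problem.

**Lemma 4.** *For all states $x$ and all $y\in[0,1]$,*
$$0\le J(x)\le T\ell(x),\qquad J(x\oplus y)\le J(x),\qquad J(x)-\mathbb EJ(x\oplus q)\le a(x).$$
*Let $\zeta$ solve $T\,\mathbb E(\zeta-q)_+=1$. If $\zeta<x_0\le1$, then $J(x_0,\dots,x_0)\ge\Psi(T)-K/F(x_0)$.*

*Proof.* Write $\varphi(y)=\mathbb E(y-q)_+$. Then $\mathbb E\ell(x\oplus q)=\ell(x)-a(x)\varphi(x_K)$. By optional stopping, the cost of $N$ is
$$T\ell(x)+\mathbb E\sum_{n<N}a(x^{(n)})\big(1-T\varphi(x^{(n)}_K)\big).$$
The sequence $x^{(n)}_K$ is nonincreasing. The summands are therefore nonpositive until $x_K^{(n)}\le\zeta$, and nonnegative from then on. Stopping at that time is optimal, and takes at most $K/F(\zeta)$ draws on average.

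The three inequalities follow by stopping at once, by using the same stopping time from the smaller state, and by drawing once before acting optimally.

Now start from $(x_0,\dots,x_0)$, and use the notation of Lemma 1 with $G=F$. The optimal rule stops at $N_{F(\zeta)}$. From time $N_{F(x_0)}\le N_{F(\zeta)}$ on, the state consists of the $K$ smallest draws. Since $A_n\le1$, the cost is at least
$$\psi_T(F(\zeta))-\mathbb EN_{F(x_0)}\ge\Psi(T)-K/F(x_0).\qquad∎$$

### C. Main Part of the Proof

*1) Upper bound.* Run GS with the test of Lemma 3 and level $u/\sigma^2$, where $0<u\le v_1$. A change of variables gives
$$\int_{u/\sigma^2}^1\frac{h_G(v)^{K-1}}{v^2}\,dv\le\sigma^{5K-3}\int_u^{v_1}\frac{h(v)^{K-1}}{v^2}\,dv+\frac{\sigma^2}{v_1}.$$
By Lemma 2, the regret is at most $\sigma^{5K}\psi_T(u)+\sigma K+\sigma^3K/v_1$. The restriction on $u$ costs only a constant, because $\psi_T(v_1)\le\psi_T(u)+K/v_1$ for $u>v_1$. Choose $\sigma$ with $\sigma^{5K}\le1+\varepsilon$.

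*2) Lower bound.* Fix any policy and $\delta\in(0,1/2)$. Choose $n$ with $s_n\le\delta$, and put
$$\gamma=\min_{0\le k<n}(s_k-s_{k+1})>0,\qquad x_0=\delta\gamma .$$
Enlarge the history by revealing $q_i$ at the first miss or the $n$th click of page $i$, whichever comes first. Given this history, the $q_i$ are independent. An unrevealed page with $k<n$ clicks has posterior density $(1-y)^k/s_k$ with respect to $F$. It misses with probability $\rho_k=1-s_{k+1}/s_k\ge\gamma$.

Number the individual observations consecutively. There are at most $KT$ of them. The current state consists of the $K$ smallest among the revealed values and $K$ copies of $x_0$. Let $x^{\rm in}$ and $x^{\rm end}$ be the initial and final states. Let $a_j$ be the value of $a(\cdot)$ just before observation $j$. These weights are predictable and nonincreasing. Define
$$\Lambda=\mathbb E\sum_ja_j\,\mathbb I\{j\text{ reveals a page by a miss}\},\qquad \Lambda'=\mathbb E\sum_ja_j\,\mathbb I\{j\text{ reveals a page by a click}\}.$$

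**Step 1: misses cost regret.** Consider a round that starts in state $x$. If all listed pages are revealed, the round is lost with probability at least $\ell(x)$.

Otherwise, suppose that $d\ge1$ listed pages are unrevealed, and let $\rho$ be the posterior miss probability of the first of them. Since every $x_k\le\delta\gamma$, the round is lost with probability at least
$$\rho\gamma^{d-1}x_1\cdots x_{K-d}\ \ge\ \rho\,\delta^{1-d}a(x)\ \ge\ d\rho\,a(x)\ \ge\ \ell(x)+(1-\delta)\,d\rho\,a(x).$$
No unrevealed page misses unless the first one does. So the round has at most $d\rho$ revealing misses in expectation, each of weight at most $a(x)$. Summing over rounds gives
$$\mathrm{BayReg}(T)\ge T\,\mathbb E\ell(x^{\rm end})+(1-\delta)\Lambda. \tag{4}$$

**Step 2: long runs cost misses.** Let $\Phi=\sum_i(1/s_{k_i}-1)$, where the sum is over unrevealed pages and $k_i$ counts clicks. Then $\Phi\ge0$, and $\Phi=0$ initially. When an unrevealed page with $k$ clicks is observed, the quantity
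$$\Delta\Phi+(1/s_n-1)\,\mathbb I\{\text{revealed by a click}\}$$
has conditional mean
$$\frac{s_{k+1}}{s_k}\Big(\frac1{s_{k+1}}-1\Big)-\Big(\frac1{s_k}-1\Big)=\rho_k .$$
This is the probability of a revealing miss. Observations of revealed pages contribute nothing. Hence
$$\Lambda=(1/s_n-1)\Lambda'+\mathbb E\sum_ja_j\,\Delta\Phi_j .$$
The last sum is nonnegative by summation by parts, since the weights are nonincreasing and $\Phi\ge0$. It follows that
$$\Lambda'/s_n\le\Lambda/(1-\delta). \tag{5}$$

**Step 3: revelations reduce $J$ slowly.** By Lemma 4, the decrease $D(y)=J(x)-J(x\oplus y)$ is nonnegative and satisfies $\int D\,dF\le a(x)$. It vanishes for $y\ge x_0$.

A value revealed by a click has $F$-density at most $1/s_n$. A value revealed by a miss after $k$ clicks has $F$-density $y(1-y)^k/(s_k-s_{k+1})$, which is at most $\delta$ on $[0,x_0]$. Summing the expected decreases and using (5),
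$$J(x^{\rm in})-\mathbb EJ(x^{\rm end})\le\Lambda'/s_n+\delta\Lambda\le\Lambda/(1-\delta)^2. \tag{6}$$

Combining (4), (6) and $0\le J\le T\ell$, we obtain
$$\mathrm{BayReg}(T)\ge\mathbb EJ(x^{\rm end})+(1-\delta)^3\big(J(x^{\rm in})-\mathbb EJ(x^{\rm end})\big)\ge(1-\delta)^3J(x^{\rm in}).$$
For all but finitely many $T$ we have $\zeta<x_0$, and Lemma 4 gives the lower bound once $(1-\delta)^3\ge1-\varepsilon$. The remaining $T$ are absorbed into $C$.

*3) The integral test.* If (1) holds, letting $u\to0$ shows that $\Psi$ is bounded, because $h(u)\to0$. Conversely, for every $u\in(0,1]$,
$$\Psi(T)\ge\min\Big\{Th(u)^K,\ K\int_u^1h(v)^{K-1}v^{-2}\,dv\Big\}.$$
Since $h(u)>0$, we get $\Psi(T)\to\infty$ when (1) fails. ∎

### D. Proofs of the Corollaries

In Corollary 1, $h(v)\sim\eta(v/c)^{1/\beta}$ as $v\downarrow0$. Thus (1) holds exactly when $K>\beta+1$. In the other cases we may replace $h$ by its asymptotic form, since values of $v$ bounded away from $0$ affect $\Psi$ by $O(1)$. With $u=cz^\beta$, we must minimize
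$$T(\eta z)^K+\frac{K\beta\eta^{K-1}}c\int_z^1x^{K-\beta-2}\,dx .$$
The minimizer satisfies $z^{\beta+1}=(\beta+1)/(cT)$, and substitution gives both formulas.

In Corollary 2, the number $L$ of clicks before the first miss satisfies $\mathbb P(L\ge l)=1/(l+1)$. Given $L$, we have $q\sim\mathrm{Beta}(2,L+1)$, so the score is $2/(L+3)$. Hence
$$\kappa=1,\qquad Q_G(v)\le2v,\qquad h_G(v)\le\min\{v,1/2\}. \tag{7}$$
Lemma 2 now bounds the regret by $K\big(2^{1-K}+\frac{2^{2-K}}{K-2}+2^{1-K}\big)$, as claimed. ∎

## VI. Proof of Theorem 2

The upper bound runs GS once through the catalog and then applies successive elimination [18] behind the guards. The lower bound integrates two-point comparisons over the prior, in the manner of [15].

### A. Preliminaries

In this section, $c$ and $C$ denote positive constants that depend only on $K$. Let $q_{(1)}\le q_{(2)}\le\cdots$ be the ordered miss probabilities. We prove that $R^*(V,T)$ has the order of
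$$\sum_{n\le\min\{V,T\}}n^{1-K}+V^{2-K}\frac{\log T}{\log V}+V^{1-K}\log^2T. \tag{8}$$
This is the claim, since $V^{2-K}\log T\le1+V^{1-K}\log^2T$ when $K\ge3$.

### B. Facts

**Fact 2.** *The $K$th smallest of $n$ i.i.d. uniform variables has law $\mathrm{Beta}(K,n-K+1)$. For integers $r\ge1$, its $r$th moment is at most $((K+r)/n)^r$.*

**Fact 3** (Bretagnolle–Huber inequality and the chain rule; see [19, Thm. 14.2 and Lem. 15.1]). *Consider two environments that differ only in that $q_i=x$ or $q_i=x'$. Let $N_i$ count the observations of page $i$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. For every event $E$ of the history,*
$$\mathbb P_x(E)+\mathbb P_{x'}(E^c)\ge\tfrac12\exp\big(-\mathbb E_x[N_i]\,\mathrm{kl}(x,x')\big).$$

### C. Main Part of the Proof

*1) Upper bound.* The policy has three phases.

**Phase 1: finding guards.** Run GS with the one-miss test and $u=0$ until all pages have been tested. At most $\min\{V,T\}$ tests begin within the horizon. By (7) and Fact 2, $\mathbb EA_n\le Cn^{1-K}$. As in Lemma 2, this phase costs at most $C$ times the first term of (8). It lasts at least $V$ rounds, so we may now assume $T>V$.

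Call the $K$ pages of smallest rank the guards, and let $g$ be their largest miss probability. The Beta posterior and (7) give $\mathbb E[q_i^r\mid U_i]\le(r+1)!\,U_i^r$. By Fact 2,
$$\mathbb Eg^r\le CV^{-r}\qquad(r=1,\dots,2K). \tag{9}$$

From now on, each page is estimated in the first position of a fixed list $S$. Given the $q_i$, an estimate of page $i$ from $f$ misses has expected regret
$$f\,(\ell(S)-\ell^*)/q_i. \tag{10}$$
We use two kinds of estimates.

- A *level-$r$ estimate* uses $f_r=\lceil6\cdot4^r\log T\rceil$ misses. It is *wrong* if $|\log(\hat q_i/q_i)|>2^{-r}$.
- A *screening estimate*, used only when $V\ge e^8$, uses $f'=\lceil16\log T/\log V\rceil$ misses. It is *wrong* if $q_i\le V^{-1/2}$ and $\hat q_i>V^{-1/4}$.

The first kind is wrong with probability at most $2T^{-2}$, by (2). The second is wrong with probability at most $(eV^{-1/4})^{f'}\le T^{-2}$, by Fact 1. At most $T$ estimates begin within the horizon, so the rounds that follow a wrong estimate contribute at most $2$ to the regret. It remains to sum (10) over the estimates that begin with no earlier wrong estimate.

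**Phase 2: screening.** In this phase the remaining positions hold guards, so (10) is at most $fg^{K-1}$.

- (a) Take a level-0 estimate of each guard.
- (b) If $V\ge e^8$ and all these estimates are at most $V^{-1/2}/e$, take a screening estimate of every other page. Discard those with $\hat q_i>V^{-1/4}$.
- (c) Take a level-0 estimate of every remaining page.

If screening occurs, then $q_{(K)}\le g\le V^{-1/2}$, so the best $K$ pages remain. By (9), the estimates of the guards cost at most $Cf_0V^{1-K}$, and part (b) costs at most $Cf'V^{2-K}$.

It remains to bound part (c) for the other pages. By Markov's inequality, page $i$ survives screening with conditional probability at most $\min\{1,V^{-1/4}/q_i\}$. The second moment of this quantity is at most $2V^{-1/4}$. By Cauchy–Schwarz and (9), the survivors cost at most $Cf_0V^{2-K-1/8}$.

If $V\ge e^8$ and screening is skipped, then $g\ge e^{-2}V^{-1/2}$. This case costs at most
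$$f_0V\cdot e^2V^{1/2}\,\mathbb Eg^K\le Cf_0V^{2-K-1/2}.$$
If $V<e^8$, the cost is at most $Cf_0$. Altogether, Phase 2 costs at most $CV^{2-K}\log T/\log V$.

**Phase 3: elimination.** Let $\mathcal A_0$ be the set of remaining pages. For $r=0,1,\dots$, put $w=2^{-r}$, and let $z_r$ be the $K$th smallest level-$r$ estimate in $\mathcal A_r$. Set
$$\mathcal A_{r+1}=\{i\in\mathcal A_r:\hat q_i\le e^{2w}z_r\}.$$
If $|\mathcal A_{r+1}|=K$, list these pages from then on. Otherwise, take a level-$(r+1)$ estimate of each page of $\mathcal A_{r+1}$. Put behind it the $K-1$ other pages with the smallest level-$r$ estimates.

Write $y=q_{(K)}$. If $\mathcal A_r$ contains the best $K$ pages, then for $k\le K$ its $k$th smallest estimate is within a factor $e^w$ of $q_{(k)}$. Hence $\mathcal A_{r+1}$ also contains the best $K$ pages, and all its pages have $q_i\le e^{4w}y$. In particular, the final list has no regret.

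Each list used at level $r+1$ consists of the $K-1$ pages with the smallest estimates and one more page of $\mathcal A_{r+1}$. So $\ell(S)\le e^{(2K+2)w}\ell^*$, and
$$(\ell(S)-\ell^*)/q_i\le(2K+2)\,w\,\ell(S)/q_i\le Cwy^{K-1}.$$

Let $D_r$ be the number of pages with $y<q_i\le e^{4w}y$. If level $r+1$ is run, then $D_r\ge1$ and $|\mathcal A_{r+1}|\le(K+1)D_r$. Also, $\mathbb E[D_r\mid y]\le CVwy/(1-y)$, and Fact 2 gives
$$\mathbb E\frac{y^K}{1-y}=\frac{(2K-1)!/(K-1)!}{(V-K)(V+1)\cdots(V+K-1)}\le CV^{-K}.$$
Level $r+1$ therefore costs at most $Cf_{r+1}w^2V^{1-K}\le CV^{1-K}\log T$. It begins within the horizon only if $4^r\le T$. So Phase 3 costs at most $CV^{1-K}\log^2T$.

*2) Lower bound.* The first round costs $2^{-K}-\mathbb E\ell^*$. This is positive for $V=K+1$ and increases with $V$, so $R^*(V,T)\ge c$.

For $K=2$, let $T'=\min\{V,T\}$. A policy for $V$ pages is also a policy for infinitely many pages. By Corollary 1 and Fact 2,
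$$R^*(V,T)\ge R^*(\infty,T')-T'\,\mathbb E\ell^*\ge\tfrac14\log T'-C .$$
These two bounds give the first term of (8). The other terms are at most $C$ unless $T\ge(8V)^8$, which we now assume.

Fix a page $i$ and the miss probabilities of all other pages. Let $y_1\le\dots\le y_K=y$ be the $K$ smallest of these, and let $P=y_1\cdots y_{K-1}$. Call $i$ *misplaced* if it is listed while $q_i>y$, or unlisted while $q_i<y$. Either case gives regret at least $P|q_i-y|$ in that round. At most $2K$ pages are misplaced in any round.

Let $M(x)$ be the expected number of rounds in which $i$ is misplaced when $q_i=x$. Then
$$\mathrm{BayReg}(T)\ge\frac1{2K}\sum_{i=1}^V\mathbb E[P\,\Gamma],\qquad\Gamma=\int_0^1|x-y|\,M(x)\,dx, \tag{11}$$
where $P$ and $\Gamma$ depend on $i$. For $x'<y<x$, apply Fact 3 to the event that $i$ is listed in more than $T/2$ rounds. A page is observed only when it is listed, so
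$$M(x)+M(x')\ge\tfrac T4\exp\big(-M(x)\,\mathrm{kl}(x,x')\big). \tag{12}$$

We restrict (11) to the event $1/(4V)\le y_1\le y_K\le1/4$, which has probability at least $\frac34 6^{-K}$. On this event, $P\ge(4V)^{1-K}$ and $y\ge1/(4V)\ge2T^{-1/8}$.

**The third term.** Take $x=y+\Delta$ and $x'=y-\Delta$, where $T^{-1/4}\le\Delta\le y/2$. Then
$$\mathrm{kl}(x,x')\le\frac{(x-x')^2}{x'(1-x')}\le\frac{16\Delta^2}y.$$
Either $M(x)\ge y\log T/(64\Delta^2)$, or the right side of (12) is at least $T^{3/4}/4$, which is larger than that quantity. In both cases $M(x)+M(x')\ge y\log T/(64\Delta^2)$. Hence
$$\Gamma\ge\int_{T^{-1/4}}^{y/2}\frac{y\log T}{64\Delta}\,d\Delta\ge\frac{y\log^2T}{512}\ge\frac{c\log^2T}V .$$

**The second term.** For $x\in[1/2,1]$ and $x'\in[y/4,y/2]$, we have $\mathrm{kl}(x,x')\le\log(16V)$. If $M(x)\ge\log T/(4\log(16V))$ for all such $x$, then $\Gamma\ge c\log T/\log V$. Otherwise, (12) gives $M(x')\ge T^{3/4}/8$ for all such $x'$. Then $\Gamma\ge y^2T^{3/4}/64\ge\sqrt T/16$, which is again at least $c\log T/\log V$.

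Substituting the two bounds on $\Gamma$ into (11) gives the last two terms of (8). ∎

## VII. Proof of Theorem 3

Let $\mathcal O_t$ be the set of pages observed before round $t$, so that $|\mathcal O_t|\le K(t-1)$. We may generate the environment from an i.i.d. uniform sequence of length $V$, assigning its $j$th term to the $j$th page to be observed. Unused terms are assigned at the end. The $K$ smallest terms occupy a uniformly random set of positions. Hence the optimal set meets $\mathcal O_t$ with probability at most $K^2(t-1)/V$.

Given the history, the set chosen by CTS has the same law as the optimal set [20], and it is independent of the $q_i$. So for $t-1\le V/(2K^2)$, CTS lists $K$ unobserved pages with probability at least $1/2$. In any order, such a list loses the round with conditional probability $2^{-K}$.

By Fact 2, $\mathbb E\ell^*\le(2K/V)^K\le2^{-K-2}$. Each of these rounds therefore has expected regret at least $2^{-K-2}$. Later rounds have nonnegative regret, which proves the first claim.

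Now restrict CTS to $N$ pages of an infinite catalog. By Jensen's inequality, the best list among them loses a round with probability at least $(N+1)^{-K}$. If $N<16K$, the regret is linear in $T$. Otherwise it is at least
$$2^{-K-2}\min\{T,N/(2K^2)\}+T(N+1)^{-K}\ge c_KT^{1/(K+1)}.\qquad∎$$

## VIII. Conclusion

For disjunctive cascading bandits, we obtained (i) an integral test for bounded Bayesian regret with an infinite catalog, and the exact leading term when the test fails, (ii) the optimal order for every catalog size and horizon under the uniform prior when $K\ge2$, and (iii) lower bounds showing that CTS is far from these rates, with or without subsampling. The results treat $K$ as fixed and require prior mass near attraction probability $1$. The policy that attains the exact constant knows the prior and the horizon.

## References

[1] A. Hüyük and C. Tekin, "Thompson sampling for combinatorial network optimization in unknown environments," *IEEE/ACM Trans. Netw.*, 2020. arXiv:1907.04201.

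[2] B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan, "Cascading bandits: Learning to rank in the cascade model," *ICML*, 2015.

[3] R. Combes, S. Magureanu, A. Proutière, and C. Laroche, "Learning to rank: Regret lower bounds and efficient algorithms," *SIGMETRICS*, 2015.

[4] D. Vial, S. Sanghavi, S. Shakkottai, and R. Srikant, "Minimax regret for cascading bandits," *NeurIPS*, 2022.

[5] Z. Zhong, W. C. Cheung, and V. Y. F. Tan, "Thompson sampling algorithms for cascading bandits," *J. Mach. Learn. Res.*, 2021.

[6] B. Kveton, O. Meshi, M. Zoghi, and Z. Qin, "On the value of prior in online learning to rank," *AISTATS*, 2022.

[7] J. Azizi, O. Meshi, M. Zoghi, and M. Karimzadehgan, "Overcoming prior misspecification in online learning to rank," *AISTATS*, 2023.

[8] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp, "Bandit problems with infinitely many arms," *Ann. Statist.*, 1997.

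[9] T. Bonald and A. Proutière, "Two-target algorithms for infinite-armed bandits with Bernoulli rewards," *NeurIPS*, 2013.

[10] H. P. Chan and S. Hu, "Infinite arms bandit: Optimality via confidence bounds," arXiv:1805.11793.

[11] M. Bayati, N. Hamidi, R. Johari, and K. Khosravi, "The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms," arXiv:2002.10121.

[12] D. Russo and B. Van Roy, "Satisficing in time-sensitive bandit learning," *Math. Oper. Res.*, 2022.

[13] M. Jedor, J. Louëdec, and V. Perchet, "Be greedy in multi-armed bandits," arXiv:2101.01086.

[14] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala, "Online learning and bandits with queried hints," arXiv:2211.02703.

[15] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *Ann. Statist.*, 1987.

[16] S. Janson, "Tail bounds for sums of geometric and exponential variables," *Statist. Probab. Lett.*, 2018.

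[17] M. L. Weitzman, "Optimal search for the best alternative," *Econometrica*, 1979.

[18] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, 2006.

[19] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[20] D. Russo and B. Van Roy, "Learning to optimize via posterior sampling," *Math. Oper. Res.*, 2014.
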